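# How Far the Formula for the Radius of Robust Feasibility Extends beyond Affine Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang expressed the radius of robust feasibility of a convex program as a Minkowski distance to an epigraphical set. They allow affine perturbations from any compact convex set with the origin in its interior. We study the same formula for nonlinear perturbations. In every larger finite-dimensional space of continuous perturbations, it fails by arbitrarily large factors for suitable ellipsoids. For polynomial perturbations of degree at most $d$, with $d\ge3$ odd, it fails by an unbounded factor for every uncertainty set. For even $d$ it is exact for all $r$-norm balls of coefficients. For fixed even $d$ and $n\ge2$ variables, we then consider all uncertainty sets invariant under permutations and sign changes of the coefficients. The worst overestimate by the formula has order exactly $n^{d/4}$ and is attained by a budgeted set. The worst ratio of the distance to infeasibility to the radius has order exactly $\sqrt n$. The implied constants depend only on $d$.

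*2020 Mathematics Subject Classification.* 90C17, 90C25, 90C31

*Keywords.* Radius of robust feasibility; Distance to infeasibility; Polynomial perturbation; Budgeted uncertainty

## 1. Introduction

Robust optimization, which goes back to Soyster [1], asks for one decision that satisfies the constraints in every scenario of an uncertainty set. Balls, boxes and the budgeted sets of Bertsimas and Sim are the usual choices of this set [2, 3]. If the set is too large, no such decision exists. The radius of robust feasibility is the scale at which this happens.

Goberna et al. [4, 5] computed the radius for linear systems under ball uncertainty. For convex polynomial constraints, [6] gives an upper bound, together with exact formulas under affine uncertainty. Chuong and Jeyakumar [7] treated linear programs with general compact convex uncertainty sets. Li and Wang [8] did the same for convex programs, again with affine perturbations. Later work covers further convex systems [9], conic programs [10] and mixed-integer programs [11]; see the survey [12].

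The formula of [8] implies that beyond the radius some single scenario is already infeasible. The radius therefore equals the distance to infeasibility, a quantity familiar from the theory of conditioning [13]. Equivalences of this kind are known under convexity assumptions on the scenarios [14, 15]. If the nonlinear coefficients of a constraint are uncertain in both directions, however, the scenarios need not be convex. We know of no earlier sharp estimate of the error in that case.

This paper gives such estimates. Let $\rho$ be the radius, $\delta$ the distance to infeasibility and $\hat\rho$ the value of the formula, so that $\rho\le\delta\le\hat\rho$. We first find the worst value of $\hat\rho/\rho$ for an arbitrary uncertainty set. Among finite-dimensional spaces of continuous functions containing the affine ones, only the affine space makes the formula valid for all uncertainty sets.

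Our main results concern polynomial perturbations of degree at most $d$ in $n\ge2$ variables, with $d$ even and fixed. Take the supremum over convex systems with $\rho>0$, and over uncertainty sets invariant under permutations and sign changes of the coefficients. Then
$$\sup\frac{\hat\rho}{\rho}\asymp n^{d/4}\qquad\text{and}\qquad \sup\frac{\delta}{\rho}\asymp\sqrt n .$$
The second estimate limits every bound on the radius that is certified by one infeasible scenario. Its exponent does not depend on the degree, and a modified epigraphical set achieves it.

Section 2 contains the definitions and auxiliary lemmas. Section 3 contains the theorems and examples.

## 2. Preliminaries

Logarithms have base 2, and $t_+=\max\{t,0\}$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the degree $d$, and $A\asymp B$ if also $B\lesssim A$. A random vector $X$ always takes finitely many values in $\mathbb R^n$. For a positive integer $s$, let $T_s(y)$ be the sum of the $s$ largest numbers $|y_i|$, or of all of them if there are fewer than $s$. It is the support function of
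$$B(s):=\{v:\|v\|_\infty\le1,\ \|v\|_1\le s\}.$$

Let $V$ be a finite-dimensional space of continuous functions on $\mathbb R^n$ that contains the affine functions. Fix a basis that includes $1,x_1,\dots,x_n$, and let $m(x)$ be the vector of its values at $x$. We identify $p\in V$ with its coefficient vector, so $p(x)=\langle p,m(x)\rangle$. An *uncertainty set* is a compact convex set $Z\subset V$ with $0\in\operatorname{int}Z$. Put
$$\phi_Z(p):=\inf\{t>0:p\in tZ\},\qquad \sigma_Z(y):=\max_{p\in Z}\langle p,y\rangle,\qquad w(x):=\sigma_Z(m(x)).$$
Then $\langle p,y\rangle\le\phi_Z(p)\sigma_Z(y)$, and $w(x)\ge c(1+\|x\|_2)$ for some $c>0$.

A *nominal system* is a feasible system $g_j(x)\le0$, $j\in J$, where $J$ is finite and each $g_j:\mathbb R^n\to\mathbb R$ is convex. We write $g:=\max_jg_j$. The objective function plays no role, so the robust counterpart is
$$(\mathrm{RP}_\alpha)\qquad g_j(x)+p_j(x)\le0\quad\text{for all }p_j\in\alpha Z,\ j\in J.$$

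**Definition 2.1.** The *radius of robust feasibility* and the *distance to infeasibility* are
$$\rho:=\sup\{\alpha\ge0:(\mathrm{RP}_\alpha)\text{ is feasible}\},$$
$$\delta:=\inf\Big\{\max_j\phi_Z(p_j):\text{the system }g_j+p_j\le0,\ j\in J,\text{ is infeasible}\Big\}.$$
The *epigraphical set* and its Minkowski distance are
$$E:=\operatorname{conv}\bigcup_{j\in J}\{p\in V:p\le g_j\},\qquad \hat\rho:=\inf_{p\in E}\phi_Z(-p).$$

An affine function $y^\top x-s$ lies below $g_j$ exactly when $(y,s)\in\operatorname{epi}g_j^*$. So if $V$ consists of the affine functions, $E$ is the set of [8], and [8, Theorem 3.1] states that $\rho=\hat\rho$.

**Lemma 2.2.** *For every nominal system the following hold.*

(i) $\rho=\sup_x\,(-g(x)/w(x))<\infty$.

(ii) *If $p\in V$ and $g+p\ge0$, then $\delta\le\phi_Z(p)$. Moreover, $\rho\le\delta\le\hat\rho$.*

(iii) *If $p\in V$ and $p\le\ell\le g$ for an affine function $\ell$, then $p\in E$.*

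*Proof.* (i) A point $x$ solves $(\mathrm{RP}_\alpha)$ exactly when $g(x)+\alpha w(x)\le0$. The supremum is finite because $g$ has an affine minorant.

(ii) For each $\varepsilon>0$, the scenario $p_j=p+\varepsilon$, $j\in J$, is infeasible. This proves the first claim. Every element of $E$ lies below $g$, so $\delta\le\hat\rho$. An infeasible scenario in $\alpha Z$ makes $(\mathrm{RP}_\alpha)$ infeasible, so $\rho\le\delta$.

(iii) For finitely many real-valued convex functions, $\operatorname{epi}g^*=\operatorname{conv}\bigcup_j\operatorname{epi}g_j^*$ [16, Theorem 16.5]. Thus $\ell$ is a convex combination of affine functions $\ell_j\le g_j$. The same combination of the functions $\ell_j-(\ell-p)$ equals $p$. □

By (i), $\rho>0$ exactly when $g$ takes a negative value, as in [8, Theorem 3.5]. If $\rho=0$, then $\hat\rho=0$ by (iii). It therefore suffices to compare positive values.

**Definition 2.3.** With suprema over all nominal systems that have $\rho>0$, put
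$$\gamma(Z):=\sup\hat\rho/\rho,\qquad \kappa(Z):=\sup\delta/\rho .$$

Thus $1\le\kappa(Z)\le\gamma(Z)$. The formula is exact for all nominal systems if and only if $\gamma(Z)=1$.

**Lemma 2.4.** *Let $f:\mathbb R^n\to\mathbb R$ be concave with $f\le w$, and let $\mathbb Ef(X)>0$. Then the single constraint $-f\le0$ satisfies*
$$\kappa(Z)\ge\frac\delta\rho\ge\frac{\mathbb Ef(X)}{\sigma_Z(\mathbb Em(X))}.$$

*Proof.* Lemma 2.2(i) gives $0<\rho\le1$. If the scenario $p$ is infeasible, then $f<p$ everywhere. Hence $\mathbb Ef(X)\le\langle p,\mathbb Em(X)\rangle\le\phi_Z(p)\sigma_Z(\mathbb Em(X))$. □

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, with the monomial basis. Through $y=(1,x)$ we identify it with the space of forms of degree $d$ on $\mathbb R^{n+1}$. Put $W(y):=\sigma_Z((y^\beta)_{|\beta|=d})$, so that $W(1,x)=w(x)$.

An uncertainty set $Z\subset\mathcal P_d$ is *fully symmetric* if it is invariant under all permutations and sign changes of the coefficients. Examples are the $r$-norm balls and their finite intersections. These include the *budgeted sets* $Z_\Gamma:=B(\Gamma)\subset\mathcal P_d$, $\Gamma=1,2,\dots$.

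If $Z$ is fully symmetric, the norm $\sigma_Z$ is monotone in the absolute values of the entries. Let $\tau(s)$ be its value at a zero-one vector with $\min\{s,\dim\mathcal P_d\}$ ones, and put
$$h(k):=\log\tau(2^k)-k,\qquad k=0,1,2,\dots.$$
Since $\tau(s)\le\tau(2s)\le2\tau(s)$, the increments of $h$ lie in $[-1,0]$. In particular,
$$h(k')\ge h(k)-(k'-k)_+ .\tag{1}$$

Let $\nu$ be the least even integer with $2^\nu\ge n+1$, and let $I:=\{0,\dots,\nu\}$. For a tuple $\mathbf i$ of elements of $I$, let $|\mathbf i|$ be the sum of its entries.

**Lemma 2.5.** *Let $Z\subset\mathcal P_d$ be fully symmetric.*

(i) *If $\mathbf i\in I^d$ and $v_l\in B(2^{i_l})\subset\mathbb R^{n+1}$, then the form $p(y)=\prod_{l=1}^d\langle v_l,y\rangle$ satisfies $\phi_Z(p)\le d!\,2^{-h(|\mathbf i|)}$.*

(ii) *For all $y\in\mathbb R^{n+1}$,*
$$W(y)\le\sum_{\mathbf i\in I^d}2^{h(|\mathbf i|)}\prod_{l=1}^dT_{2^{i_l}}(y).$$

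*Proof.* (i) Given a vector $\eta$, keep its $s$ largest absolute entries and average over their permutations. This gives $\sigma_Z(\eta)\ge\tau(s)T_s(\eta)/s$. By duality, $\phi_Z\le s/\tau(s)$ on $B(s)$. The form $p$ has $\|p\|_\infty\le d!$ and $\|p\|_1\le2^{|\mathbf i|}$, so it lies in $d!\,B(2^{|\mathbf i|})$.

(ii) Rank the coordinates of $y$ by decreasing absolute value. Let block $i$ consist of the ranks in $[2^i,2^{i+1})$. It has at most $2^i$ coordinates, each of absolute value at most $2^{-i}T_{2^i}(y)$. There are at most $2^{|\mathbf i|}$ monomials with factors from blocks $i_1,\dots,i_d$. The vector of these monomials therefore has norm at most $\tau(2^{|\mathbf i|})2^{-|\mathbf i|}\prod_lT_{2^{i_l}}(y)$. The triangle inequality completes the proof. □

The next lemma compares the terms in (ii) with those whose indices occur in pairs. Let $d$ be even. For $a\in\mathbb R^I$ and $\mathbf i\in I^d$, put
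$$t_a(\mathbf i):=h(|\mathbf i|)+\sum_{l=1}^da_{i_l},\qquad D_i:=\min\{i,\nu-i\},\qquad D(\mathbf i):=\max_lD_{i_l}.$$
Call $\mathbf i$ *paired* if every value occurs in it an even number of times. Let $e(a)$ be the maximum of $t_a$ over paired tuples.

Call $a$ a *profile* if $0\le a_{i+1}-a_i\le1$ for all $i<\nu$. For a profile, the sequence $b_i:=a_i-(i-\nu/2)_+$ is 1-Lipschitz, nondecreasing up to $\nu/2$ and nonincreasing afterwards. Its oscillation is
$$\theta(a):=b_{\nu/2}-\min\{b_0,b_\nu\}\in[0,\nu/2].$$

**Lemma 2.6.** (i) *For every profile $a$ and every $\mathbf i\in I^d$,*
$$t_a(\mathbf i)\le e(a)+\frac\nu2-\frac{\theta(a)+D(\mathbf i)}{2d+3}.$$

(ii) *For $\varepsilon>0$ and each integer $k\ge1$, there is a set $\mathcal N_k\subset\mathbb R^I$ whose cardinality is bounded in terms of $\varepsilon$ alone, with the following property. For every profile $a$ with $a_{\nu/2}=0$ and $\theta(a)\le k$, some $z\in\mathcal N_k$ satisfies*
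$$a_i\le z_i\le a_i+\varepsilon(k+D_i),\qquad i\in I.$$

*Proof.* (i) Put $\Delta:=e(a)+\nu/2-t_a(\mathbf i)$. Sort the entries of $\mathbf i$ increasingly, and let $G$ be the largest of the gaps $i_{2l}-i_{2l-1}$. No entry lies strictly inside this gap. So each entry is at most $\nu-G$ or at least $G$, and $D(\mathbf i)\le\nu-G$.

Distribute the pairs $(i_{2l-1},i_{2l})$ between two lists, always giving the larger entry to the list with the smaller current sum. Each list gets $d/2$ entries, and the two sums differ by at most $G$. Repeating each list twice gives paired tuples $\mathbf i'$ and $\mathbf i''$. By (1),
$$2e(a)\ge t_a(\mathbf i')+t_a(\mathbf i'')\ge2t_a(\mathbf i)-G.$$
Hence $D(\mathbf i)\le\nu-G\le2\Delta$.

Next move every entry of $\mathbf i$ to a nearest endpoint of $I$, obtaining $\mathbf c\in\{0,\nu\}^d$. A unit move changes $t_a$ by at most 1, so
$$t_a(\mathbf c)\ge t_a(\mathbf i)-dD(\mathbf i)\ge e(a)+\nu/2-(2d+1)\Delta.\tag{2}$$
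If $\mathbf c$ is paired, (2) gives $\theta(a)\le\nu/2\le(2d+1)\Delta$.

Otherwise both $0$ and $\nu$ occur in $\mathbf c$ an odd number of times. Replacing one of each by $\nu/2$ gives a paired tuple with the same sum. Thus $t_a(\mathbf c)+2a_{\nu/2}-a_0-a_\nu\le e(a)$, and (2) yields
$$\theta(a)\le2b_{\nu/2}-b_0-b_\nu=2a_{\nu/2}-a_0-a_\nu+\nu/2\le(2d+1)\Delta.$$
In both cases $\theta(a)+D(\mathbf i)\le(2d+3)\Delta$.

(ii) Here $-k\le b_i\le0$. For indices with $D_i>k/\varepsilon$, the choice $z_i=(i-\nu/2)_+$ works for every $a$.

The remaining indices lie in two intervals of length at most $k/\varepsilon$. On either one, interpolate $b$ linearly, extend it by a constant if necessary, and rescale both axes by $1/k$. The result is a 1-Lipschitz map $[0,1/\varepsilon]\to[-1,0]$. By the Arzelà–Ascoli theorem, these maps have a finite $\varepsilon/2$-net in the uniform norm. Raise the members of the net by $\varepsilon/2$ and undo the scaling. This gives boundedly many functions, one of which lies between $b$ and $b+\varepsilon k$ on the interval. Adding $(i-\nu/2)_+$ gives the remaining coordinates of $z$. □

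## 3. Main Results

We begin with the exact value of $\gamma(Z)$. The proof uses the standard relaxation of points to probability distributions.

**Theorem 3.1.** *For every space $V$ and uncertainty set $Z$ as in Section 2,*
$$\gamma(Z)=\sup_X\frac{\sigma_Z(m(\mathbb EX))}{\sigma_Z(\mathbb Em(X))}.\tag{3}$$
*The value of $\gamma(Z)$ does not change if only linear nominal systems are allowed.*

*Proof.* Let $\gamma_0$ be the right side of (3). To prove $\gamma(Z)\le\gamma_0$, we may assume $\gamma_0<\infty$. Define
$$\psi(x):=\inf\{\sigma_Z(\mathbb Em(X)):\mathbb EX=x\}.$$
This function is finite, and mixing distributions shows that it is convex. Also $w\le\gamma_0\psi$.

Take a nominal system with $\rho>0$ and put $\alpha=\gamma_0\rho$. Then $-g\le\rho w\le\alpha\psi$. By separation, there is an affine $\ell$ with $-g\le\ell\le\alpha\psi$. For every nonempty finite $\Xi\subset\mathbb R^n$, the minimax theorem gives
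$$\max_{p\in\alpha Z}\min_{x\in\Xi}\,(p-\ell)(x)=\min_X\big(\alpha\sigma_Z(\mathbb Em(X))-\ell(\mathbb EX)\big)\ge0,$$
where $X$ takes values in $\Xi$. By compactness, some $p\in\alpha Z$ satisfies $p\ge\ell$ everywhere. Lemma 2.2(iii) gives $-p\in E$, so $\hat\rho\le\gamma_0\rho$.

Conversely, fix $X$ and put $\bar x=\mathbb EX$. Consider the $2n$ constraints $\pm L(x_i-\bar x_i)-1\le0$. By Lemma 2.2(i) and the continuity of $w$, we have $\rho\to1/w(\bar x)$ as $L\to\infty$. Every $p\in E$ lies below an affine function with value $-1$ at $\bar x$. Hence
$$1\le-\mathbb Ep(X)\le\phi_Z(-p)\,\sigma_Z(\mathbb Em(X)).$$
So $\hat\rho\ge1/\sigma_Z(\mathbb Em(X))$ for every $L$, which proves $\gamma(Z)\ge\gamma_0$. □

**Proposition 3.2.** (i) *If $V$ contains a function that is not affine, then $\kappa(Z)$ is unbounded as $Z$ ranges over ellipsoids centred at the origin.*

(ii) *If $V=\mathcal P_d$ with $d\ge3$ odd, then $\kappa(Z)=\gamma(Z)=\infty$ for every uncertainty set $Z$.*

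(iii) *If $V=\mathcal P_d$ with $d$ even, then $\gamma(Z)=1$ for $Z=\{p:\|p\|_r\le1\}$, $1\le r\le\infty$. Moreover, $\gamma(Z)<\infty$ for every uncertainty set $Z$.*

*Proof.* (i) There is an $X$ with $M:=\mathbb Em(X)\ne m(\mathbb EX)$. Since $m$ includes the coordinate functions, the set $m(\mathbb R^n)$ is closed and does not contain $M$. Let $\eta>0$ be its Euclidean distance from $M$. For $K>0$, define an ellipsoid by
$$\sigma_Z(y)^2=y_0^2+K^2\|y-y_0M\|_2^2,$$
where $y_0$ is the coordinate of the basis function $1$. Then $w\ge K\eta$ and $\sigma_Z(M)=1$. Lemma 2.4 with $f\equiv K\eta$ gives $\kappa(Z)\ge K\eta$.

(ii) Choose $c>0$ with $w(x)\ge c|x_1|^d$. For $t\ge1$, the affine function $f(x)=c(dt^{d-1}x_1-(d-1)t^d)$ lies below $w$. A random variable with values $1$ and $-2$, taken with probabilities in the ratio $2^d:1$, has positive mean and zero $d$-th moment. Rescale it to a variable $\xi$ with mean 1, and put $X=(t\xi,0,\dots,0)$. Then $\mathbb Ef(X)=ct^d$, while $\sigma_Z(\mathbb Em(X))=O(t^{d-1})$. Let $t\to\infty$ in Lemma 2.4.

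(iii) For independent standard exponential variables $\zeta_i$, the multinomial theorem gives
$$\sum_{|\beta|=d}u^\beta y^\beta=\frac1{d!}\,\mathbb E\Big(\sum_{i=0}^nu_iy_i\zeta_i\Big)^d.$$
This is the known probabilistic proof of Hunter's positivity theorem [17, 18]. It shows that the form $p_u(y)$ on the left is convex.

Fix $X$, and put $\bar y=(1,\mathbb EX)$ and $\bar m=m(\mathbb EX)$. For $1\le s<\infty$ take $u_i=\operatorname{sgn}(\bar y_i)|\bar y_i|^{s-1}$, with $u_i=0$ if $\bar y_i=0$. The inequalities of Jensen and Hölder give
$$\|\bar m\|_s^s=p_u(\bar y)\le\mathbb Ep_u(1,X)\le\|\bar m\|_s^{s-1}\|\mathbb Em(X)\|_s.$$
Thus $\|m(\mathbb EX)\|_s\le\|\mathbb Em(X)\|_s$, and the case $s=\infty$ follows by a limit. Apply (3) with $s$ conjugate to $r$. The last claim follows from (3), because $\sigma_Z$ lies between two positive multiples of $\|\cdot\|_2$. □

**Remark 3.3.** (i) For affine perturbations, $\mathbb Em(X)=m(\mathbb EX)$. Theorem 3.1 then recovers [8, Theorem 3.1], and Proposition 3.2(i) shows that the space of perturbations in that theorem is maximal.

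(ii) By (3), the property $\gamma(Z)=1$ is preserved by dilations, Minkowski sums and convex hulls of finite unions. The next theorem shows that intersections can destroy it. For even $d$, a budgeted set is the intersection of two sets with $\gamma=1$.

**Theorem 3.4.** *Let $V=\mathcal P_d$ with $d\ge2$ even, and let $n\ge2$. For every positive integer $\Gamma$,*
$$\gamma(Z_\Gamma)\asymp\max_{0\le k\le d}\frac{\min\{n^k,\Gamma\}}{\Gamma^{k/d}}.\tag{4}$$
*Moreover,*
$$\max\{\gamma(Z):Z\text{ fully symmetric}\}=\max_\Gamma\gamma(Z_\Gamma)\asymp n^{d/4}.\tag{5}$$

*Proof.* We use (3) with $\sigma_{Z_\Gamma}=T_\Gamma$. Fix $X$, and put $y=(1,\mathbb EX)$, $s=\lfloor\Gamma^{1/d}\rfloor$ and $S=T_s(y)$. Choose $u\in B(s)$ with $\langle u,y\rangle=S$. The convex form $\langle u,\cdot\rangle^d$ lies in $d!\,Z_\Gamma$. By Jensen's inequality,
$$S^d\le d!\,T_\Gamma(\mathbb Em(X)).$$

Call the $\min\{s,n+1\}$ coordinates of $y$ with largest absolute values heavy, and the others light. There are at most $n$ light coordinates, each of absolute value at most $S/s$. Consider any $\Gamma$ monomials of degree $d$. At most $\min\{n^k,\Gamma\}$ of them have a given heavy part of degree $d-k$. The absolute values of all heavy monomials of degree $d-k$ sum to at most $S^{d-k}$. Therefore
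$$T_\Gamma(m(\mathbb EX))\le S^d\sum_{k=0}^d\min\{n^k,\Gamma\}\,s^{-k}.$$
Since $s\ge\Gamma^{1/d}/2$, the upper bound in (4) follows.

For the lower bound put $t=\Gamma^{1/d}$. Let $X$ equal $(2t,0,\dots,0)$ or $(0,2,\dots,2)$, each with probability $1/2$. Then
$$T_\Gamma(\mathbb Em(X))\le(d+1)(2t)^d+2^d\Gamma\lesssim\Gamma.$$
At $\mathbb EX=(t,1,\dots,1)$, at least $\binom{n+k-2}{k}\gtrsim n^k$ monomials have the value $t^{d-k}$. So $T_\Gamma(m(\mathbb EX))\gtrsim\Gamma^{1-k/d}\min\{n^k,\Gamma\}$ for each $k$. This proves (4).

By Ky Fan's dominance principle [19, Chapter IV], if $T_\Gamma(y)\le T_\Gamma(y')$ for all $\Gamma$, then $\sigma_Z(y)\le\sigma_Z(y')$ for every fully symmetric $Z$. Together with (3), this gives the equality in (5). Finally,
$$\min\{n^k,\Gamma\}\le n^{k(1-k/d)}\Gamma^{k/d}\le n^{d/4}\Gamma^{k/d},$$
with equality for $k=d/2$ and $\Gamma=n^{d/2}$. □

We now turn to the distance to infeasibility, where the exponent no longer grows with the degree.

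**Theorem 3.5.** *Let $V=\mathcal P_d$ with $d\ge2$ even, and let $n\ge2$. Then*
$$\sup\{\kappa(Z):Z\text{ fully symmetric}\}\asymp\kappa(Z_{n-1})\asymp\sqrt n .$$
*More precisely, for every fully symmetric $Z$ and every nominal system, there is a nonnegative $p\in\mathcal P_d$ with $g+p\ge0$ and $\phi_Z(p)\lesssim\sqrt n\,\rho$.*

*Proof.* **Lower bound.** Put $s=n-1$ and $Z=Z_s$. Define the concave functions
$$\mu(x):=\min\Big\{\frac{x_1}{\sqrt s},\frac{x_2+\dots+x_n}{s}\Big\},\qquad f:=s^{(d+1)/2}(d\mu-d+1).$$
Using the $s$ monomials $x_1^{d-1}x_i$, $i\ge2$, we get
$$w(x)\ge|x_1|^{d-1}\sum_{i\ge2}|x_i|\ge s^{(d+1)/2}\mu(x)_+^d\ge f(x).$$

Let $X$ equal $(\sqrt s,1,\dots,1)$ with probability $4^d/(4^d+1)$, and $4(\sqrt s,-1,\dots,-1)$ otherwise. Then
$$\mathbb Ef(X)=\frac{4^d-5d+1}{4^d+1}\,s^{(d+1)/2}\ge\frac7{17}\,s^{(d+1)/2}.$$
The moments $\mathbb EX_1^{d-1}X_i$, $i\ge2$, vanish. The two moments $\mathbb EX_1^d$ and $\mathbb EX_1^{d-1}$ are $\lesssim s^{d/2}$. Every other moment of degree at most $d$ has absolute value $\lesssim s^{d/2-1}$. Hence $T_s(\mathbb Em(X))\lesssim s^{d/2}$, and Lemma 2.4 gives $\kappa(Z_s)\gtrsim\sqrt n$.

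**Upper bound.** By Lemma 2.2(ii), it suffices to construct $p$. If $\rho=0$, take $p=0$. Otherwise put $f=-g/\rho$, so that $f$ is concave and $f\le w$. On the convex cone
$$\mathcal C:=\{t(1,x):t>0,\ f(x)\ge0\}$$
define $F(t(1,x)):=tf(x)^{1/d}$. This function is concave and positively homogeneous, and $F^d\le W$ on $\mathcal C$.

*Step 1: linear majorants of $F$.* Take the sets $\mathcal N_k$ of Lemma 2.6(ii) with $\varepsilon=1/(4d(2d+3))$. For $1\le k\le\nu$ and $z\in\mathcal N_k$, put
$$\hat z_i:=z_i+\varepsilon(k+D_i),\qquad \Omega_{k,z}:=\sum_{\mathbf i\in I^d}2^{t_{\hat z}(\mathbf i)},\qquad \|y\|_{k,z}:=\max_{i\in I}2^{-\hat z_i}T_{2^i}(y).$$
Lemma 2.5(ii) gives $F\le\Omega_{k,z}^{1/d}\|\cdot\|_{k,z}$ on $\mathcal C$. By the Hahn–Banach sandwich theorem, some linear form lies above $F$ on $\mathcal C$ and below $\Omega_{k,z}^{1/d}\|\cdot\|_{k,z}$ everywhere.

The dual unit ball of $\|\cdot\|_{k,z}$ is $\operatorname{conv}\bigcup_i2^{-\hat z_i}B(2^i)$. So there are vectors $v_{k,z,i}\in B(2^i)$ with
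$$F(y)\le\Omega_{k,z}^{1/d}\max_{i\in I}2^{-\hat z_i}|\langle v_{k,z,i},y\rangle|,\qquad y\in\mathcal C.\tag{6}$$

*Step 2: the polynomial.* Define the nonnegative forms
$$Q_i(y):=\sum_{k=1}^\nu\sum_{z\in\mathcal N_k}2^{-2\varepsilon(k+D_i)}\langle v_{k,z,i},y\rangle^2,\qquad P:=\sum_{\mathbf j\in I^{d/2}}2^{h(2|\mathbf j|)}Q_{j_1}\cdots Q_{j_{d/2}}.$$
Expand the products and apply Lemma 2.5(i) to each term. Since $|\mathcal N_k|\lesssim1$ and each value of $D_i$ occurs at most twice,
$$\phi_Z(P)\le d!\Big(\sum_{i\in I}\sum_{k=1}^\nu|\mathcal N_k|\,2^{-2\varepsilon(k+D_i)}\Big)^{d/2}\lesssim1.\tag{7}$$
Also, (6) implies that for all $k$ and $z$ as above,
$$F(y)\le\Omega_{k,z}^{1/d}\max_{i\in I}2^{-z_i}Q_i(y)^{1/2},\qquad y\in\mathcal C.\tag{8}$$

*Step 3: $F^d\lesssim\sqrt n\,P$ on $\mathcal C$.* Fix $y\in\mathcal C$ with $F(y)>0$. By (8), some $Q_j(y)$ is positive. With $\log0=-\infty$, put
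$$a_i:=\max_{j\in I}\Big(\tfrac12\log Q_j(y)-(j-i)_+\Big).$$
Then $a$ is a profile, and $Q_i(y)^{1/2}\le2^{a_i}$ for all $i$. Both $F^d$ and $P$ are homogeneous of degree $d$, so we may scale $y$ to have $a_{\nu/2}=0$.

Take a paired tuple $\mathbf i=(i_1,i_1,\dots,i_{d/2},i_{d/2})$, and let $j_l$ attain the maximum defining $a_{i_l}$. By (1),
$$t_a(\mathbf i)=h(|\mathbf i|)-2\sum_l(j_l-i_l)_++\sum_l\log Q_{j_l}(y)\le h(2|\mathbf j|)+\sum_l\log Q_{j_l}(y).$$
The right side is the logarithm of one term of $P(y)$. Hence
$$2^{e(a)}\le P(y).\tag{9}$$

Put $k=\lfloor\theta(a)\rfloor+1\le\nu$, and choose $z\in\mathcal N_k$ for $a$ by Lemma 2.6(ii). Since $z\ge a$, (8) gives $F(y)^d\le\Omega_{k,z}$. Since $\hat z_i\le a_i+2\varepsilon(k+D_i)$, Lemma 2.6(i) gives, for every $\mathbf i\in I^d$,
$$t_{\hat z}(\mathbf i)\le t_a(\mathbf i)+\frac{\theta(a)+1+D(\mathbf i)}{4d+6}\le e(a)+\frac\nu2+1-\frac{D(\mathbf i)}{4d+6}.$$
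At most $(2r+2)^d$ tuples have $D(\mathbf i)=r$. Using (9) and $2^{\nu/2}\le2\sqrt{n+1}$, we obtain
$$F(y)^d\le2^{e(a)+\nu/2+1}\sum_{r\ge0}(2r+2)^d\,2^{-r/(4d+6)}\le C\sqrt n\,P(y),$$
where $C$ depends only on $d$.

Thus $f(x)\le C\sqrt n\,P(1,x)$ wherever $f(x)>0$. The same inequality holds elsewhere because $P\ge0$. By (7), the polynomial $p=C\sqrt n\,\rho\,P(1,\cdot)$ has the required properties. □

**Remark 3.6.** (i) Replace $E$ by the larger set $E':=\{p\in V:p\le\max_jg_j\}$. For affine perturbations $E'=E$, by Lemma 2.2(iii). In the setting of Theorem 3.5,
$$\rho\le\delta\le\inf_{p\in E'}\phi_Z(-p)\lesssim\sqrt n\,\rho.$$
So this change lowers the worst error of the formula from order $n^{d/4}$ to order $\sqrt n$. No bound certified by an infeasible scenario has a better worst-case order, since every such bound is at least $\delta$.

(ii) We have not optimized the dependence of the constants on $d$. Theorem 3.5 determines the worst case of $\kappa$, but not its order for each individual budget.

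The first example shows that for even $d\ge4$ a single linear constraint already attains the order $\sqrt n$.

**Example 3.7.** Let $d\ge4$ be even, and let $Z=Z_\Gamma$, where $\Gamma=\binom{n+2}3$ is the number of cubic monomials. Then
$$w(x)\ge\frac{\|x\|_1^3}6\ge f(x):=\frac16\Big(3n\sum_ix_i-2n^{3/2}\Big).$$
Let $\xi$ equal $3/2$ with probability $8/9$ and $-3$ otherwise, so that $\mathbb E\xi=1$ and $\mathbb E\xi^3=0$. For $X=\xi n^{-1/2}(1,\dots,1)$ we have $\mathbb Ef(X)=n^{3/2}/6$.

The moments of degree at most two sum to $O(n)$. The cubic moments vanish, and each moment of degree $4,\dots,d$ is $O(n^{-2})$. Hence $T_\Gamma(\mathbb Em(X))\lesssim n$. By Lemma 2.4, the linear constraint $-f\le0$ has $\delta/\rho\gtrsim\sqrt n$.

The second example shows that invariance under sign changes alone does not suffice in Theorems 3.4 and 3.5.

**Example 3.8.** Let $n=d=2$. Let $Z$ be the box in which the coefficient of $x_1x_2$ ranges over $[-K,K]$ and all other coefficients range over $[-1,1]$. Then
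$$f(x):=K(2\min\{x_1,x_2\}-1)\le K|x_1x_2|\le w(x).$$
Let $X=(1,1)$ with probability $16/17$ and $X=(4,-4)$ otherwise. Then $\mathbb EX_1X_2=0$, $\mathbb Ef(X)=7K/17$ and $\sigma_Z(\mathbb Em(X))=113/17$. By Lemma 2.4, $\gamma(Z)\ge\kappa(Z)\ge7K/113$, which is unbounded in $K$.
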